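\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ext}{Ext}

\title{On functions computed on networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A feedforward network assembles a function from simpler ones, and the result obeys partial differential equations determined by the architecture. Farhoodi, Filom, Jones and Kording proved that, for a binary tree with distinct inputs, these equations are also sufficient provided certain first derivatives do not vanish. We extend this characterization to every architecture. Under one generic non-vanishing condition, a smooth function is locally computed by a given network if and only if it satisfies finitely many algebraic PDEs and one of finitely many systems of strict differential inequalities. This proves a conjecture of Filom, Kording and Farhoodi, read so as to allow such alternatives. If the function is analytic, the node functions can be chosen analytic. For analytic functions on trees with distinct inputs, we also remove the non-vanishing condition altogether.
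\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A computation graph prescribes how functions are to be composed but leaves the functions themselves open. Given the graph and a function $F$, one would like to decide whether some choice of node functions produces $F$, by a test that involves $F$ alone. The chain rule supplies necessary conditions, since eliminating the node functions leaves partial differential equations (PDEs) for $F$. The difficulty lies in the converse, where the node functions must be recovered from those equations.

Farhoodi, Filom, Jones and Kording \cite[Theorem 2.2]{FFJK} proved the converse for analytic functions under two hypotheses: the graph is a binary tree that reads each input once, and certain first derivatives of $F$ are non-zero. Theorem \ref{main} below drops the restriction on the graph and applies to smooth functions, with a non-vanishing condition that depends on the network. Theorem \ref{trees} keeps the tree and drops the non-vanishing hypothesis.

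\textbf{Related mathematical background.} The use of derivatives to obstruct superpositions goes back to Hilbert's thirteenth problem, and Buck \cite{Buck} characterized several small classes of superpositions by PDEs. The closest work to ours is that of Filom, Kording and Farhoodi \cite{FKF}. They extend the theorem of \cite{FFJK} to smooth functions and non-binary trees, still under a non-vanishing hypothesis. For general networks they show that non-trivial PDE constraints exist in two regimes: the nodes carry arbitrary smooth functions of fewer variables than $F$, or they carry functions $\sigma(\langle\mathbf w,\mathbf y\rangle)$ with arbitrary weights and smooth activations. They conjecture \cite[\S1.2]{FKF} that, in both regimes, finitely many algebraic PDEs and strict inequalities characterize the smooth computable germs satisfying suitable non-vanishing conditions. They verify this for trees and for several particular networks. We know of no proof for general networks.

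Our work also draws on, or overlaps with, the following.
\begin{itemize}
\item Beloshapka's theory of analytic complexity describes holomorphic superpositions by differential polynomials. In particular, \cite{Bel} constructs defining equations and representations for functions of two variables built from univariate functions and addition. See \cite{Step,Bel26} for later developments. Our main concern is the real smooth category, where formal solvability of a PDE need not imply local solvability \cite{Lewy}.
\item The formal step of our proof adapts the differential Chevalley theorem \cite{Kac,Rosen} to real points. Convergence in the analytic case uses Riquier's majorant method \cite{Riq}. We claim no novelty for these techniques.
\item The smooth case uses a Nash--Moser iteration \cite{Moser} modeled on Hamilton's theorem for non-linear exact sequences \cite{Ham}. Estimates are recorded by ``moderate'' families, as in Colombeau's algebras \cite{Col}. The main new ingredient is the solvability of the linearized problem (Proposition \ref{linear}), which rests on a theorem of Gabber \cite{Gab}.
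\item Theorem \ref{trees} applies the factorization of holomorphic first integrals due to Mattei and Moussu \cite{MM}. Eremenko and Rubel \cite{ER} proved a counterpart of that factorization for entire functions.
\end{itemize}

\textbf{Machine learning motivation.} Networks used in practice reuse their inputs and intermediate values, so they are rarely trees. Our setting includes multilayer perceptrons with adjustable smooth activations, networks with skip connections or shared weights, and Kolmogorov--Arnold networks \cite{KAN} with smooth edge functions.

We state the results in \S\ref{outline} and discuss their limits in \S\ref{discussion}. Definitions are collected in \S\ref{definitions}. The proofs occupy \S\ref{smooth} for smooth functions and \S\ref{analytic} for analytic ones.

\section{Outline and overview of main results}\label{outline}

Suppose that $F$ depends on $x_i$ and $x_j$ only through a function $f$ that does not involve $x_l$, so that $F=G(f,x_l,\dots)$. Then
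\begin{equation}\label{treePDE}
F_{x_ix_l}F_{x_j}=F_{x_jx_l}F_{x_i},
\end{equation}
since both sides equal $G_{fx_l}G_ff_{x_i}f_{x_j}$. These are the constraints of \cite{FFJK}. When an input is read twice, as in $g(f(x,y),h(x,z))$, the equations become much longer, and they no longer suffice on their own.

\begin{proposition}\label{obstruction}
On no open set is $xy+yz+zx$ of the form $g(f(x,y),h(x,z))$ with $f,g,h$ smooth. On the region $x+y>0$, $x+z>0$, it is nevertheless a locally uniform limit, with all derivatives, of analytic functions of this form.
\end{proposition}

This function is a classical non-example (see \cite{Buck,FKF}), and we include the proposition only to show what can be expected. Solution sets of PDEs are closed under such limits. So \cite[Question 7.2]{FFJK}, which asks for a characterization by PDEs alone, has a negative answer if taken literally. Our main theorem gives a positive answer once a non-vanishing condition and inequalities are admitted.

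A \emph{differential polynomial} $\Phi$ is a real polynomial in $x=(x_1,\dots,x_n)$, an unknown function and its partial derivatives. We write $\Phi[F]$ for the result of substituting $F$.

\begin{theorem}\label{main}
Let $\N$ be any network in the sense of Definition \ref{network}. There are differential polynomials $\Phi_1,\dots,\Phi_\mu$, $\Theta_1,\dots,\Theta_\nu$, $\Psi$ and a set $\Sigma\subseteq\{+,-\}^\nu$, depending only on $\N$, with the following properties.
\begin{enumerate}[(i)]
\item Every function $F$ computed by $\N$ satisfies $\Phi_1[F]=\dots=\Phi_\mu[F]=0$. For such $F$, the value $\Psi[F](p)$ is a non-zero polynomial in $p$ and the Taylor coefficients of the node functions. Thus $\Psi[F](p)\neq0$ holds generically.
\item Let $F$ be smooth near $p\in\R^n$, with $\Psi[F](p)\ne0$. Then $\N$ computes $F$ near $p$ with smooth node functions if and only if
\begin{equation}\label{criterion}
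\Phi_1[F]=\dots=\Phi_\mu[F]=0\ \text{near }p,\qquad
\big(\operatorname{sign}\Theta_k[F](p)\big)_{k=1}^{\nu}\in\Sigma .
\end{equation}
\item If $F$ in (ii) is analytic and satisfies \eqref{criterion}, the node functions can be chosen analytic.
\end{enumerate}
If the computable functions are stable under translating $x$ and adding constants, as they are in both regimes of \cite{FKF}, then all these polynomials can be chosen to involve only derivatives of $F$ of positive order.
\end{theorem}

In particular, there is an order $r=r(\N)$ with the following property. Suppose that $\Psi[F](p)\neq0$ and that, at every point near $p$, the function $F$ agrees to order $r$ with some computable function, which may vary with the point. Then $F$ itself is computable near $p$.

The proof has three steps. We first find node functions that reproduce the whole Taylor series of $F$ at $p$ (\S\ref{formal}). We then study the linearized equation
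\[
\sum_v a_v\cdot\delta_v(u_v)=e,
\]
where $u_v$ is the input of the node $v$ and $\delta_v$ is an unknown correction to its function. Each unknown is constant along a foliation and enters the equation undifferentiated. These two features reduce the problem to the Poincar\'e lemma along foliations (\S\ref{linearized}, \S\ref{estimates}). Finally, an iteration removes the remaining error (\S\ref{iteration}).

For trees with distinct inputs, no exceptional set is needed in the analytic category.

\begin{theorem}\label{trees}
Let $T$ be a rooted tree, not necessarily binary, whose leaves carry distinct labels $x_1,\dots,x_n$. An analytic germ $F$ at any point of $\R^n$ is a superposition of analytic germs along $T$ if and only if \eqref{treePDE} holds whenever some vertex of $T$ has $x_i$ and $x_j$, but not $x_l$, among its descendants.
\end{theorem}

The case $n=3$ is stated in \cite[Proposition 2.1]{FFJK}, but the argument there does not cover germs such as $xyz$, for which $F_x$ and $F_y$ vanish along the whole $z$-axis. Theorem \ref{trees} fails for smooth functions, by the example in \cite[\S5.3]{FFJK}. By Proposition \ref{obstruction}, it has no general analogue for repeated labels.

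\section{Discussion}\label{discussion}

Theorem \ref{main} allows finitely many sign patterns. The conjecture in \cite{FKF} lists its inequalities as a single system $\Theta_k>0$, so on its narrowest reading it also asks that $\Sigma$ have one element. We do not decide whether this can be arranged in the two regimes of \cite{FKF}. In the generality of Definition \ref{network} it cannot, as Example \ref{signs} shows.

The polynomials in Theorem \ref{main} come from finiteness theorems, and we give no bound on their order. For a general network we also do not describe the computable germs with $\Psi=0$. Theorem \ref{trees} has neither limitation.

Both theorems are local. Numerical weights may be shared between nodes, but the unknown functions at different nodes are chosen independently. Prescribed non-polynomial activations, such as ReLU, are outside our setting.

\section{Network functions}\label{definitions}

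\begin{definition}\label{network}
A \emph{network} $\N$ with $n$ inputs is a list of nodes $1,\dots,m$ with outputs $w_1,\dots,w_m$, where $w_i=x_i$ for $i\le n$. Each node $v>n$ receives a prescribed tuple $u_v=(u_{v,1},\dots,u_{v,k_v})$ of earlier outputs, with $k_v\geq0$, and is of one of two kinds:
\begin{itemize}
\item \emph{fixed}: $w_v=P_v(u_v)$ for a prescribed real polynomial $P_v$;
\item \emph{free}: $w_v=g_v(u_v)$ for an arbitrary smooth function $g_v$ on $\R^{k_v}$.
\end{itemize}
Let $V$ be the set of free nodes. For $g=(g_v)_{v\in V}$, we write $\N(g)$ for the function $w_m$. A germ is \emph{computable} if it is a germ of some $\N(g)$.
\end{definition}

A free node with $k_v=0$ is an adjustable constant. A unit $\sigma(\langle\mathbf w,\mathbf y\rangle)$ consists of such constants, one fixed node and one free node. Both regimes of \cite{FKF} are therefore covered.

\textbf{Convention.} Only germs matter, so we cut off node functions when convenient, and we call $g_v$ analytic if it is analytic near $u_v(p)$. A function is \emph{flat} at $p$ if its Taylor series there is zero. The jet $j^r_pF$ records $p$ and the derivatives of $F$ at $p$ of order at most $r$.

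\textbf{The algebra of a network.} Let $R$ be the real polynomial ring in $x$ and in symbols $g_{v,\alpha}$, for $v\in V$ and $\alpha\in\mathbb N^{k_v}$. The symbol $g_{v,\alpha}$ stands for $(\partial^\alpha g_v)(u_v)$. Setting $w_v=g_{v,0}$ for $v\in V$ makes every output an element of $R$. Define derivations recursively by $\partial_ix_j=\delta_{ij}$ and
\begin{equation}\label{chain}
\partial_ig_{v,\alpha}=\sum_jg_{v,\alpha+1_j}\,\partial_iu_{v,j},
\end{equation}
where $1_j$ is the $j$th unit multi-index. A choice of $g$ turns each $c\in R$ into a smooth function $c[g]$, and $(\partial_ic)[g]=\partial_i(c[g])$. By Borel's lemma, applied one node at a time, every $\R$-algebra homomorphism $R\to\R$ has the form $c\mapsto c[g](p)$ with $g$ compactly supported. In particular, the $\partial_i$ commute. Let $L$ be the fraction field of $R$.

Let $\cP=\R[x,Y_\alpha:\alpha\in\mathbb N^n]$ be the ring of differential polynomials, and $\cP_r$ the subring of those of order at most $r$. The kernel $\fp$ of the map $\cP\to R$, $Y_\alpha\mapsto\partial^\alpha w_m$, is a prime differential ideal. It consists of all algebraic PDEs valid for computable functions. Put $B=\cP/\fp\subseteq R$, and let $K\subseteq L$ be its fraction field.

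By the Ritt--Raudenbush basis theorem \cite[Ch.~III]{Kol}, $\fp$ is the radical of the differential ideal generated by finitely many elements $\Phi_1,\dots,\Phi_\mu$. A smooth function that satisfies these equations on an open set therefore satisfies all of $\fp$ there. We call it a \emph{solution}.

Call $\N$ \emph{reduced} if, for every $v\in V$, the matrix $(\partial_iu_{v,j})$ has rank $k_v$ over $L$.

\begin{lemma}\label{reduce}
By deleting arguments of free nodes, one obtains a reduced network such that every finite jet computed by $\N$ is a limit of jets computed by the reduced network. The two networks have the same ideal $\fp$.
\end{lemma}

\begin{proof}
Suppose the rank at $v$ is $k<k_v$. Choose a non-zero $k\times k$ minor $c\in R$, and keep only the corresponding $k$ arguments. If $c[g](p)\ne0$, the constant rank theorem makes the other arguments smooth functions of these near $p$. The smaller network then computes the germ of $\N(g)$. Since $c$ and $j^r_p\N(g)$ are polynomial in finitely many generators of $R$, every jet is a limit of jets with $c\neq0$. Repeat until the network is reduced. Deleting arguments creates no new computable functions, so the ideals agree.
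\end{proof}

In \S\S\ref{formal}--\ref{iteration} and \S\ref{convergence} the network is reduced. We choose a non-zero $k_v\times k_v$ minor for each $v\in V$, and let $J\in R$ be their product.

\section{Smooth function setting}\label{smooth}

\subsection{Formal representations}\label{formal}

\begin{proposition}\label{lifting}
For each non-zero $\Delta\in R$ there are a non-zero $\Delta_1\in R$ and an integer $r$ with the following property. Let $F$ be a solution near $p$, and suppose that $j^r_pF=j^r_p\N(g)$ with $\Delta_1[g](p)\ne0$. Then there is a compactly supported $g^0$ such that $\Delta[g^0](p)\ne0$ and $F-\N(g^0)$ is flat at $p$.
\end{proposition}

\begin{proof}
Let $W\subseteq R$ be the $B$-algebra generated by the derivatives $\partial^\alpha w_v$, $v\in V$. It contains $J$, and Cramer's rule applied to \eqref{chain} gives $R\subseteq W[1/J]$. After multiplying $\Delta$ by a power of $J$, we may assume $\Delta\in W$.

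Rank the symbols $\partial^\alpha w_v$ by the lexicographic order of $(|\alpha|,v,\alpha_1,\dots,\alpha_n)$. Call a derivative \emph{principal} if it is algebraic over the field generated by $K$ and the lower derivatives, and \emph{parametric} otherwise. For a principal $y$, clear denominators in its minimal polynomial to get a relation $P(y)=0$, and put $Q_y=P'(y)\neq0$. Differentiating the relation gives
\begin{equation}\label{solved}
Q_y\,\partial^\beta y\in B[\text{derivatives lower than }\partial^\beta y]\qquad(\beta\ne0).
\end{equation}
Hence derivatives of principal derivatives are principal. By Dickson's lemma, all principal derivatives arise from finitely many $y_1,\dots,y_l$ by differentiation.

Put $\Delta_0=\Delta J\prod_iQ_{y_i}$. Choose $h$ at least the order of every $y_i$, and so large that $\Delta$ and $J$ lie in $W_h=B[\partial^\alpha w_v:|\alpha|\le h]$. Let $B'=W_h[1/\Delta_0]$. By \eqref{solved} and induction on the ranking,
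\begin{equation}\label{polyring}
R[1/\Delta_0]=B'[\text{parametric derivatives of order}>h].
\end{equation}
The adjoined elements are algebraically independent over $B'$, because each is transcendental over everything of lower rank.

Write $B'=B[T_1,\dots,T_a]/I$. Choose a monic Gr\"obner basis $G$ of $IK[T]$, and a non-zero $b\in B$ such that $bG$ has coefficients in $B$. The standard monomials span $B[1/b][T]/(G)$ and are linearly independent in $K\otimes_BB'$. Therefore
\[
B'[1/b]=B[1/b][T]/(G).
\]
Put $\Delta_1=b\Delta_0$, and choose $r$ so that $b$ and the coefficients of $bG$ come from $\cP_r$.

Now let $F$ and $g$ be as in the statement. The Taylor series of $F$ at $p$ defines a homomorphism $\varphi:B\to\R$. Evaluation at $(p,g)$ defines $z:R[1/\Delta_1]\to\R$. They agree on the image of $\cP_r$. So $\varphi(b)\ne0$, and the numbers $z(T_i)$ satisfy the relations $\varphi(G)$. By \eqref{polyring}, there is a homomorphism $z^0:R[1/\Delta_1]\to\R$ that extends $\varphi$, agrees with $z$ on the $T_i$, and \emph{vanishes on all parametric derivatives of order $>h$}. It is evaluation at some $(p,g^0)$. Since $z^0$ extends $\varphi$, the difference $F-\N(g^0)$ is flat at $p$. Since $\Delta$ divides $\Delta_1$, we have $z^0(\Delta)\ne0$.
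\end{proof}

\subsection{The linearized problem}\label{linearized}

Let $D=L[\partial_1,\dots,\partial_n]$ be the ring of linear differential operators over $L$. Modules are left modules unless stated otherwise. An $L$-subspace $\cG\subseteq\bigoplus_iL\partial_i$ is \emph{involutive} if it is closed under the Lie bracket. After renumbering the coordinates, such a subspace has a basis
\begin{equation}\label{basis}
X_i=\partial_i+\sum_{j>q}c_{ij}\partial_j\qquad(1\le i\le q).
\end{equation}
The $X_i$ commute, because their brackets lie in $\cG$ and have no components along $\partial_1,\dots,\partial_q$.

Let $D_\cG$ be the subring generated by $L$ and $\cG$. Its associated graded ring for the order filtration is the polynomial ring $L[X_1,\dots,X_q]$, so $D_\cG$ is Noetherian. As a right $D_\cG$-module, $D$ is free on the monomials in $\partial_{q+1},\dots,\partial_n$.

Call a $D$-module \emph{elementary} if it has the form $D\otimes_{D_\cG}E$, where $\cG$ is involutive and $E$ is a $D_\cG$-module with $\dim_LE<\infty$. For instance, $D/D\cG$ is elementary.

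\begin{proposition}\label{linear}
Let $\A$ be a $D$-module, and call a $D$-module $M$ \emph{acyclic} if $\Ext^i_D(M,\A)=0$ for all $i\ge1$. Suppose that all elementary modules are acyclic. Let $(\cF_v)_{v\in I}$ be a finite family of involutive subspaces, let $a_v\in L$, and let $\omega_v$ be the class of $1$ in $D/D\cF_v$. Then the module
\[
M_I=\Big(\bigoplus_{v\in I}D/D\cF_v\Big)\Big/D\sum_{v\in I}a_v\omega_v
\]
is acyclic.
\end{proposition}

We use the following facts about a filtered $\mathbb Q$-algebra whose associated graded ring is commutative and Noetherian. For a finitely generated module $H$ with a good filtration, let $\mathfrak J(H)$ be the radical of the annihilator of $\operatorname{gr}H$. This ideal does not depend on the good filtration. In a short exact sequence, the ideal of the middle term is the intersection of the other two. Gabber's theorem \cite[Theorem I]{Gab} states that $\mathfrak J(H)$ is closed under the Poisson bracket.

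\begin{proof}
We use induction on $|I|$, starting from $M_\emptyset=0$. Let $\cG$ be the smallest involutive subspace containing all $\cF_v$, $v\in I$. For $T\subseteq I$, define $M'_T$ in the same way as $M_T$, but over $D_\cG$. Then $M_T=D\otimes_{D_\cG}M'_T$. Setting $\omega_v=0$ gives commuting surjections $\pi_v:M'_T\to M'_{T\setminus\{v\}}$. With the usual alternating signs, they form a complex $C'$ with terms
\[
C'^{\,i}=\bigoplus_{|I\setminus T|=i}M'_T .
\]

\emph{The cohomology of $C'$ is finite-dimensional over $L$.} Fix $v\in I$. Up to shift and signs, $C'$ is the mapping cone of $\pi_v$, regarded as a chain map from the terms with $v\in T$ to those with $v\notin T$. This map is surjective, so $C'$ has the same cohomology as its kernel. The kernel of $M'_T\to M'_{T\setminus\{v\}}$ is generated by $\omega_v$, and is thus a quotient of $D_\cG/D_\cG\cF_v$. Each cohomology module $H$ of $C'$ is therefore a subquotient of a finite direct sum of copies of $D_\cG/D_\cG\cF_v$. It follows that $\mathfrak J(H)\supseteq\cF_v$.

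This holds for every $v\in I$. In degree one the Poisson bracket is the Lie bracket, so Gabber's theorem shows that $\mathfrak J(H)\cap\cG$ is involutive. By minimality it equals $\cG$. The finitely generated $L[X_1,\dots,X_q]$-module $\operatorname{gr}H$ is then killed by a power of each $X_i$. Hence $\dim_LH<\infty$.

\emph{Conclusion.} Since $D$ is flat over $D_\cG$, the complex $C=D\otimes_{D_\cG}C'$ has elementary cohomology modules $H^i$. We have $C^0=M_I$, and $C^i$ is acyclic for $i\geq1$ by induction. Let $Z^i$ and $B^i$ denote its cocycles and coboundaries, and consider
\[
0\to Z^i\to C^i\to B^{i+1}\to0,\qquad 0\to B^i\to Z^i\to H^i\to0 .
\]
When the last term of a short exact sequence is acyclic, the first term is acyclic if and only if the middle one is. Descending from $B^{|I|+1}=0$, we find that $Z^i$ and $B^i$ are acyclic for all $i\geq1$. Finally, $Z^0=H^0$ and $B^1$ are acyclic, hence so is $C^0$.
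\end{proof}

We now express the linearization of $\N$ in this form. Let $\Omega$ be the module of K\"ahler differentials of $L$ over $\R(x)$. It is a $D$-module under the rule $\partial_i(a\,dc)=(\partial_ia)\,dc+a\,d(\partial_ic)$. The elements
\[
\omega_{v,\alpha}=dg_{v,\alpha}-\sum_jg_{v,\alpha+1_j}\,du_{v,j}
\]
form an $L$-basis, since they arise from the $dg_{v,\alpha}$ by a triangular change. From \eqref{chain} we obtain
\[
\partial_i\omega_{v,\alpha}=\sum_j(\partial_iu_{v,j})\,\omega_{v,\alpha+1_j}.
\]
Let $\cF_v$ be the involutive space of vector fields that annihilate $u_v$. It annihilates $\omega_v:=\omega_{v,0}$. Since $\N$ is reduced, $\cF_v$ has a complement spanned by fields $Z_1,\dots,Z_{k_v}$ with $Z_iu_{v,j}=\delta_{ij}$. The ordered monomials $Z^\alpha$ span $D/D\cF_v$ over $L$, and $Z^\alpha\omega_v=\omega_{v,\alpha}$. Consequently
\begin{equation}\label{Omega}
\Omega=\bigoplus_{v\in V}D\omega_v\cong\bigoplus_{v\in V}D/D\cF_v .
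\end{equation}

At a free node we have $dw_v=\omega_v+\sum_jg_{v,1_j}du_{v,j}$. Together with the chain rule at fixed nodes, this gives $dw_m=\sum_va_v\omega_v$ with $a_v\in R$. Thus $\Omega/D\,dw_m=M_V$. The first variation of $\N$ obeys the same recursion, with $\delta_v(u_v)$ in place of $\omega_v$, so
\[
\N'(g)\delta:=\frac{d}{dt}\Big|_{t=0}\N(g+t\delta)=\sum_va_v[g]\cdot\delta_v\circ u_v[g].
\]

For $\Phi\in\fp$, put $\ell_\Phi=\sum_\alpha(\partial\Phi/\partial Y_\alpha)\,\partial^\alpha\in D$, with the coefficients mapped to $B$.

\begin{lemma}\label{annihilator}
The annihilator of $dw_m$ in $D$ is spanned over $L$ by the $\ell_\Phi$, $\Phi\in\fp$.
\end{lemma}

\begin{proof}
We have $\partial^\alpha dw_m=d(\partial^\alpha w_m)$. The $K$-vector space $\Omega_{K/\R(x)}$ is presented by these generators and the relations $d\Phi=0$, $\Phi\in\fp$. In characteristic zero, the natural map $L\otimes_K\Omega_{K/\R(x)}\to\Omega$ is injective.
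\end{proof}

\subsection{Solving the linearized problem with estimates}\label{estimates}

We apply Proposition \ref{linear} to a module $\A$ whose elements are families of functions with uniform bounds. Solving one equation in $\A$ then solves all the linearized problems at once.

Let $|f|_k$ be the supremum, over the domain of $f$, of its derivatives of order at most $k$. On each $\R^{k_v}$, fix a Schwartz kernel whose Fourier transform equals $1$ near the origin. Let $S_\theta$ be convolution with this kernel at scale $1/\theta$; for $k_v=0$ it is the identity. There are constants $\kappa_k\ge1$ such that, for all $r,k\geq0$ and $\theta\geq1$,
\begin{equation}\label{smoothing}
|S_\theta f|_{r+k}\le\kappa_k\theta^k|f|_r,\qquad|f-S_\theta f|_0\le\kappa_k\theta^{-k}|f|_k .
\end{equation}

A \emph{datum} is a triple $\fd=(p,g^0,F)$, where $g^0$ is compactly supported and $F\in C^\infty(\R^n)$ is a solution near $p$. An \emph{index} is a tuple $\lambda=(\fd,\eps,\theta,\gamma)$, where $0<\eps\le1/2$, $\theta\ge1/\eps$, and $\gamma=(\gamma_v)_{v\in V}$ consists of smooth functions. Given $\lambda$, we put $g=g^0+\gamma$ and let $\Ball_\lambda$ be the closed ball of radius $\eps$ about $p$.

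A statement holds for \emph{almost all} $\lambda$ if there are a non-zero $\Delta\in R$, an integer $r$ and numbers $\eps_0(\fd)>0$ such that it holds whenever
\begin{equation}\label{admissible}
\Delta[g^0](p)\ne0,\qquad\eps\le\eps_0(\fd),\qquad|\gamma|_{r+k}\le\kappa_k\,\eps\,\theta^k\quad\text{for all }k\ge0 .
\end{equation}
Finitely many such statements hold simultaneously for almost all $\lambda$: multiply the $\Delta$'s, and take the largest $r$ and the smallest $\eps_0$.

\textbf{Convention.} Constants $C$ and $C_k$ may depend on $\fd$, but never on $\eps$, $\theta$ or $\gamma$. A \emph{fixed neighborhood} is one whose size depends only on $\fd$.

A family $f=(f_\lambda)$ with $f_\lambda\in C^\infty(\Ball_\lambda)$ is \emph{moderate} if there is an $s$ such that, for almost all $\lambda$,
\[
|f_\lambda|_k\le C_k\theta^{k+s}\quad\text{for all }k\geq0 .
\]
Let $\A$ be the ring of moderate families, where two families are identified if they agree for almost all $\lambda$. It is stable under the $\partial_i$.

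For $l\geq1$, call a family of maps \emph{$l$-regular} if $|f_\lambda|_{l+k}\le C_k\theta^k$ for all $k\geq0$. A derivative of order $k$ of $f\circ h$ is a sum of terms $f^{(j)}(h)(h^{(k_1)},\dots,h^{(k_j)})$ with $k_i\ge1$ and $\sum k_i=k$. For each such term,
\[
(j-l)_++\sum_i(k_i-l)_+\le(k-l)_+ .
\]
Hence $l$-regularity is preserved by composition, and so by sums, products, and reciprocals of functions bounded away from zero. The same inequality and induction on $k$ show that it passes to local inverses whose Jacobian is bounded. With Gronwall's inequality, it also passes from vector fields to their flows over bounded times. For $l\ge2$, the inverse function theorem applies on fixed neighborhoods. The chain rule also shows that a moderate family stays moderate when composed with a $1$-regular map.

Let $c\in L$ and $l\geq1$. In \eqref{admissible}, take $\Delta$ to be a denominator of $c$ and take $r$ large. Then $\Delta[g](x)=\Delta[g^0](p)+O(|x-p|+\eps)$. So, for almost all $\lambda$, the function $c[g]$ is defined and $l$-regular on a fixed neighborhood of $p$. Multiplication by $c[g]$ and differentiation therefore make $\A$ a $D$-module.

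\begin{lemma}\label{chart}
Let $\cG$ be involutive, with basis \eqref{basis}. For almost all $\lambda$ there are coordinates $(t,y)\in\R^q\times\R^{n-q}$ on a fixed neighborhood of $p$, centered at $p$, such that:
\begin{enumerate}[(a)]
\item the coordinate map and its inverse are $2$-regular;
\item $X_i[g]=\partial/\partial t_i$;
\item if $(t,y)\in\Ball_\lambda$, then $(at,y)\in\Ball_\lambda$ for $0\le a\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi(t,y)$ be the point reached from $p+(0,y)$ by following the commuting fields $X_i[g]$ for times $t_i$. The map $\chi$ is $3$-regular, and its Jacobian at the origin is unipotent. It is thus a chart on a fixed neighborhood, with $3$-regular inverse, and it satisfies (b).

Put $\phi(t,y)=|\chi(t,y)-p|^2$. The first $q$ components of $\chi-p$ are $t$, so the Hessian of $\phi$ in $t$ is at least $2\,\mathrm{Id}-O(|\chi-p|)$. On a fixed product of balls it is at least $\mathrm{Id}$. Since $\partial_t\phi(0,0)=0$, the implicit function theorem gives a $2$-regular function $t_*(y)$, with $t_*(0)=0$, that minimizes $\phi(\cdot,y)$. By convexity, $\phi$ does not increase along the segment from $t$ to $t_*(y)$. Replacing $t$ by $t-t_*(y)$ gives (c) and preserves (a) and (b).
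\end{proof}

\begin{lemma}\label{poincare}
Every elementary module is acyclic for $\A$.
\end{lemma}

\begin{proof}
By flatness, $\Ext_D^i(D\otimes_{D_\cG}E,\A)=\Ext^i_{D_\cG}(E,\A)$. Consider the commuting endomorphisms
\[
P\otimes\xi\mapsto PX_j\otimes\xi-P\otimes X_j\xi
\]
of $D_\cG\otimes_LE$. Their Koszul complex is a free resolution of $E$, because its associated graded complex is the ordinary Koszul resolution. After choosing a basis of $E$, the Ext groups are therefore the cohomology of the complex of forms in $dt_1,\dots,dt_q$ with coefficients in $\A^{\dim E}$ and differential $\sum_jdt_j\wedge(X_j-\Lambda_j)$. Here the $\Lambda_j$ are matrices over $L$, and the operators $X_j-\Lambda_j$ commute.

Use the coordinates of Lemma \ref{chart}. By commutativity, the system $\partial_{t_j}\Gamma=\Lambda_j[g]\Gamma$, $\Gamma(0,y)=\mathrm{Id}$, has a solution. Both $\Gamma$ and $\Gamma^{-1}$ are $2$-regular. Conjugation by $\Gamma$ turns the differential into the exterior derivative $d_t$ in the variables $t$. A $d_t$-closed form $\sum_If_I\,dt_I$ of degree $i\geq1$ has the usual primitive
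\[
\sum_I\Big(\int_0^1a^{i-1}f_I(at,y)\,da\Big)\,\iota\,dt_I ,
\]
where $\iota$ is contraction with $\sum_jt_j\partial_{t_j}$. By (c) this primitive is defined on all of $\Ball_\lambda$, and by (a) it is moderate.
\end{proof}

For an index $\lambda$, put
\[
e=(F-\N(g))|_{\Ball_\lambda},\qquad\rho=|e|_0+2^{-\theta}.
\]
The second term only serves to make $\rho$ positive.

\begin{proposition}\label{newton}
There is an $s\geq0$ such that, for almost all $\lambda$, there are smooth functions $\delta_v$ on $\R^{k_v}$ with
\begin{equation}\label{step}
|\delta|_k\le C_k\,\rho^{3/4}\theta^{k+s}\quad(k\geq0),\qquad
|e-\N'(g)\delta|_0\le C\rho^{3/2}\theta^s\quad\text{on }\Ball_\lambda .
\end{equation}
\end{proposition}

\begin{proof}
Put $\tau=\rho^{3/4}$. For almost all $\lambda$ we have $|e|_k\le C_k\theta^k$, so $\tau\in\A$. Dilate $\Ball_\lambda$ by the factor $\theta$, and let $\tilde e$ be the rescaled function. The dilated ball is a union of unit balls, because $\eps\theta\geq1$. On each of them we have the interpolation inequality $|\tilde e|_k\le C_k|\tilde e|_0^{3/4}|\tilde e|_{4k}^{1/4}$. This gives $|e|_k\le C_k\tau\theta^k$, so $e/\tau\in\A$.

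Let $\Phi\in\fp$. For almost all $\lambda$, both $\Phi[\N(g)]$ and $\Phi[\N(g)+e]$ vanish on $\Ball_\lambda$. Expanding the polynomial $\Phi$ shows that $\ell_\Phi e$ is a sum of products of at least two derivatives of $e$, with coefficients in $R$. Hence $\ell_\Phi(e/\tau)\in\tau\A$. By Lemma \ref{annihilator}, there is a $D$-linear map
\[
D\,dw_m\longrightarrow\A/\tau\A,\qquad dw_m\longmapsto e/\tau .
\]

Each $\tau_\lambda$ is a positive constant, so $\tau\A\cong\A$ as $D$-modules. By Proposition \ref{linear} and Lemma \ref{poincare}, the module $M_V=\Omega/D\,dw_m$ is acyclic. The long exact sequence then gives $\Ext^1_D(M_V,\A/\tau\A)=0$, so our map extends to $\Omega$. By \eqref{Omega} and Lemma \ref{poincare}, $\Ext^1_D(\Omega,\tau\A)=0$, so the extension lifts to a map $\Omega\to\A$. The images $\eta_v\in\A$ of the $\omega_v$ satisfy
\begin{equation}\label{eta}
\cF_v\eta_v=0,\qquad e-\tau\sum_va_v\eta_v\in\tau^2\A .
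\end{equation}

It remains to write $\tau\eta_v$ as a function of $u_v$. Use the coordinates of Lemma \ref{chart} for $\cF_v$. By (b) and (c), $\eta_v(t,y)=\eta_v(0,y)$ on $\Ball_\lambda$. The map $u_v[g]$ also depends only on $y\in\R^{k_v}$. For almost all $\lambda$, $J[g]$ is bounded away from zero near $p$. So $y\mapsto u_v[g](0,y)$ has a $2$-regular inverse $\psi$ on a fixed neighborhood of $u_v[g](p)$.

Seeley's theorem \cite{Seeley} gives a linear extension operator from the closed unit ball that is bounded in every $C^k$ norm. Rescaling it and using $1/\eps\leq\theta$, we extend $\eta_v$ to a function $\tilde\eta_v$ with moderate bounds, supported within $2\eps$ of $p$. Define
\[
\delta_v(u)=\tau\,\tilde\eta_v(0,\psi(u)).
\]
This is supported within $C\eps$ of $u_v[g](p)$, so for small $\eps$ it extends by zero to $\R^{k_v}$. It satisfies the first estimate in \eqref{step}, and $\delta_v\circ u_v[g]=\tau\eta_v$ on $\Ball_\lambda$. The second estimate now follows from \eqref{eta}.
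\end{proof}

\subsection{Removing a flat error}\label{iteration}

\begin{proposition}\label{flat}
There is a non-zero $\Delta\in R$ with the following property. If $(p,g^0,F)$ is a datum such that $\Delta[g^0](p)\ne0$ and $F-\N(g^0)$ is flat at $p$, then the germ of $F$ at $p$ is computable.
\end{proposition}

\begin{proof}
Choose $\Delta$, $r\ge2$, $\eps_0$ and $s$ so that \eqref{step} holds under \eqref{admissible}. Fix a datum $\fd$ as in the statement, and an integer $N$ with
\[
N\ge16(2s+2),\qquad 3N/4\ge r+s+2 .
\]
For a small $\eps$, put $\theta_0=1/\eps$ and $\gamma^0=0$, and define
\[
\theta_{j+1}=\theta_j^{5/4},\qquad\gamma^{j+1}=\gamma^j+S_{\theta_{j+1}}\delta^j .
\]
Here $g^j,e_j,\rho_j,\delta^j$ are the quantities attached to the index $\lambda_j=(\fd,\eps,\theta_j,\gamma^j)$. We prove by induction that $\lambda_j$ satisfies \eqref{admissible} and that $\rho_j\le\theta_j^{-N}$. For $j=0$, this follows from flatness once $\eps$ is small.

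Assume it for all $i\le j$. Then \eqref{step} gives $|\delta^i|_r\le C\theta_i^{-2}$, so $\sum_{i\le j}|\delta^i|_r\le C\eps^2\le\eps$. By \eqref{smoothing}, $|\gamma^{j+1}|_{r+k}\le\kappa_k\eps\theta_{j+1}^k$. Thus $\lambda_{j+1}$ satisfies \eqref{admissible}.

Write $\bar\delta=S_{\theta_{j+1}}\delta^j$. Both $|g^j|_2$ and $|\bar\delta|_1$ are bounded. Taylor's formula, applied one node at a time, gives
\[
|\N(g^j+\bar\delta)-\N(g^j)-\N'(g^j)\bar\delta|_0\le C|\bar\delta|_1^2
\]
on the ball. Hence
\[
|e_{j+1}|_0\le|e_j-\N'(g^j)\delta^j|_0+C|\bar\delta|_1^2+C|\delta^j-\bar\delta|_0 .
\]
By \eqref{smoothing} and \eqref{step}, for every $k$,
\[
\rho_{j+1}\le C\theta_j^{2s+2}\rho_j^{3/2}+C_k\theta_j^{\,s-k/4}.
\]
Suppose that $\rho_j\le\theta_j^{-N'}$ for some $N'\ge N$. Taking $k$ large, we obtain
\begin{equation}\label{gain}
\rho_{j+1}\le C_{N'}\theta_j^{-23N'/16}=C_{N'}\theta_{j+1}^{-23N'/20}\le\theta_{j+1}^{-11N'/10}.
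\end{equation}
The last inequality holds once $\theta_j$ exceeds a bound depending only on $\fd$ and $N'$. With $N'=N$ and $\eps$ small, this completes the induction.

Now keep $\eps$ fixed. By \eqref{gain}, if $\rho_j\le\theta_j^{-N'}$ for all large $j$, the same is true with $11N'/10$ in place of $N'$. So $\rho_j$ decays faster than every power of $\theta_j$. By \eqref{smoothing} and \eqref{step}, $\gamma^j$ converges in every $C^k$ norm to a smooth limit $\gamma$. Then $F=\N(g^0+\gamma)$ on the ball of radius $\eps$ about $p$.
\end{proof}

\subsection{Proof of the main theorem}\label{mainproof}

Let $\N$ be arbitrary. Apply the preceding results to the reduced network of Lemma \ref{reduce}: take $\Delta$ from Proposition \ref{flat}, and then $\Delta_1$ and $r$ from Proposition \ref{lifting}. The equations $\Phi_j$ were chosen in \S\ref{definitions}.

Let $Z$ be the set of $r$-jets that the reduced network computes with $\Delta_1[g](p)\ne0$. It is the image of a dense semialgebraic set under a polynomial map. So it is non-empty, and it is semialgebraic by the Tarski--Seidenberg theorem. By Lemma \ref{reduce}, its Euclidean closure $\overline Z$ contains every $r$-jet computed by $\N$.

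For a non-empty semialgebraic set, $\dim(\overline Z\setminus Z)<\dim Z$, and Zariski closure preserves dimension \cite[\S2.8]{BCR}. Hence some $\Psi_0\in\cP_r$ vanishes on $\overline Z\setminus Z$ but not identically on $Z$.

Membership in $Z$ is determined by the signs of finitely many elements of $\cP_r$. Let $\Theta_1,\dots,\Theta_\nu$ be those among them that are not in $\fp$; the others vanish on the jet of every solution. Let $\Sigma$ be the set of vectors in $\{+,-\}^\nu$ that occur as signs of $(\Theta_k)$ on $Z$, and put
\[
\Psi=\Psi_0\Theta_1\cdots\Theta_\nu .
\]
Since $\fp$ is prime, $\Psi\notin\fp$. This proves (i). Moreover, for a solution $F$ with $\Psi[F](p)\neq0$, the sign condition in \eqref{criterion} is equivalent to $j^r_pF\in Z$.

\medskip
\noindent\textbf{\underline{Necessity in (ii).}} A computable $F$ is a solution, and $j^r_pF\in\overline Z$. Since $\Psi_0[F](p)\ne0$, the jet lies in $Z$.

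\medskip
\noindent\textbf{\underline{Sufficiency in (ii).}} If \eqref{criterion} holds, then $F$ is a solution and $j^r_pF\in Z$. Proposition \ref{lifting} provides $g^0$ with $\Delta[g^0](p)\neq0$ and $F-\N(g^0)$ flat at $p$. By Proposition \ref{flat}, the reduced network computes $F$ near $p$, and hence so does the original one. Part (iii) is proved in \S\ref{convergence}.

\medskip
\noindent\textbf{\underline{The invariant case.}} Here $\fp$ is stable under translations of $x$ and $Y_0$, and therefore under partial differentiation in these indeterminates. It follows that the coefficients of each $\Phi_j$, viewed as a polynomial in $x$ and $Y_0$, belong to $\fp$. Replace the $\Phi_j$ by these coefficients.

Next choose a computable germ $F_0$ at a point $p_0$ with $\Psi[F_0](p_0)\ne0$, and substitute $x=p_0$, $Y_0=F_0(p_0)$ in $\Psi$ and the $\Theta_k$. The new $\Psi$ is still not in $\fp$. The new criterion for $F$ at $p$ is the old criterion for $F(x-p_0+p)-F(p)+F_0(p_0)$ at $p_0$. That germ is computable exactly when $F$ is. \qed

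\section{Analytic function setting}\label{analytic}

\subsection{Convergence of the formal representation}\label{convergence}

\begin{proof}[Proof of Theorem \ref{main}(iii)]
Let $F$ be analytic. Take $h$ and $g^0$ as constructed in the proof of Proposition \ref{lifting}. We identify each $w_v$ with the Taylor series of $w_v[g^0]$ at $p$ and show that it converges. Elements of $B$ then become convergent series, since $w_m$ is the Taylor series of $F$.

Each principal derivative $y$ of order $h+1$ is a proper derivative of some $y_i$. The corresponding relation \eqref{solved} is a first derivative of a relation of order $h$, so it is linear in the derivatives of order $h+1$. Dividing by $Q_{y_i}$, which is non-zero at $p$, gives
\begin{equation}\label{quasilinear}
y=\sum_{y'}c_{yy'}\,y'+c_y .
\end{equation}
The sum runs over the lower-ranked derivatives of order $h+1$. The coefficients are analytic functions of $x$ and of the derivatives of order at most $h$, near their values at $p$.

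For a large number $\Lambda$, put
\[
\xi_i=\Lambda^{(h+2)^{n-i}},\qquad\operatorname{wt}(\partial^\alpha w_v)=\Lambda^{v(h+2)^n}\xi^\alpha .
\]
Then $\operatorname{wt}(y')\le\operatorname{wt}(y)/\Lambda$ in \eqref{quasilinear}. Let $M_q$ be the maximum of $|y(p)|/\operatorname{wt}(y)$ over all derivatives $y$ of order $q$, and set $U(t)=\sum_qM_qt^q/q!$. Write $\ll$ for coefficientwise majorization. With $t=\xi\cdot(x-p)$, every derivative $y$ of order $q$ satisfies $y\ll\operatorname{wt}(y)\,U^{(q)}(t)$.

Majorizing the right side of \eqref{quasilinear} gives, for all principal $y$ of order $h+1$,
\[
y\ll\operatorname{wt}(y)\,\big(G_1U^{(h+1)}+G_2\big).
\]
Here $G_1$ and $G_2$ are convergent series with non-negative coefficients in $t$ and in the quantities $U^{(q)}-M_q$, $q\le h$. The constant term of $G_1$ is $O(1/\Lambda)$, so we may take it to be at most $1/2$.

Every derivative of order $>h$ is either parametric, and then zero at $p$, or a derivative of one of these $y$. Therefore $U^{(h+1)}\ll G_1U^{(h+1)}+G_2$, and so $U^{(h+1)}\ll G_2/(1-G_1)$. By induction on the coefficients, $U$ is majorized by the solution of the analytic ordinary differential equation $U^{(h+1)}=G_2/(1-G_1)$ with initial values $M_0,\dots,M_h$. Hence all $w_v$ converge.

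Since $J[g^0](p)\ne0$, each $u_v$ with $v\in V$ is now an analytic submersion at $p$. Let $\sigma_v$ be an analytic section through $p$. The formal identity $w_v=g_v^0\circ u_v$ shows that the Taylor series of $g^0_v$ at $u_v(p)$ is $w_v\circ\sigma_v$, which converges. With these series as node functions, the network computes an analytic germ with the same Taylor series as $F$. That germ is $F$.
\end{proof}

\subsection{Trees without a non-vanishing condition}

The next lemma is a form of the Mattei--Moussu factorization theorem \cite{MM}. We include a proof of the real version that we need.

\begin{lemma}\label{primitive}
Let $h\neq0$ be a real analytic germ with $h(0)=0$. Suppose the multiplicities of its irreducible factors have greatest common divisor $1$. Then every real analytic germ $f$ with $df\wedge dh=0$ is a real formal power series in $h$.
\end{lemma}

\begin{proof}
We factor over $\mathbb C$, which does not change the set of multiplicities. Suppose that $f\neq0$ is holomorphic, $f(0)=0$ and $df\wedge dh=0$. We claim that $f$ and $h$ have the same irreducible factors. Write $h=\pi^ac$, with $\pi$ irreducible, $a\geq1$ and $\pi\nmid c$. Then $df\wedge(ac\,d\pi+\pi\,dc)=0$. So $f$ is constant on the connected regular part of the hypersurface $\pi=0$. The constant is $f(0)=0$, hence $\pi\mid f$. Exchanging $f$ and $h$ proves the claim.

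Let $a_i$ and $b_i$ be the multiplicities of the factor $\pi_i$ in $h$ and in $f$, numbered so that $b_1/a_1$ is minimal. The germ $f^{a_1}/h^{b_1}$ is holomorphic and not divisible by $\pi_1$, and the wedge product of its differential with $dh$ is zero. By the claim it cannot vanish at $0$. Thus all the ratios $b_i/a_i$ are equal. Their common value is a positive integer, because $\gcd(a_i)=1$. Hence $h\mid f$.

Consequently, any real $f$ with $df\wedge dh=0$ can be written as $f(0)+hf_1$, with $f_1$ real analytic and $df_1\wedge dh=0$. Iterating gives the series.
\end{proof}

\begin{proof}[Proof of Theorem \ref{trees}]
Necessity was checked at \eqref{treePDE}. For sufficiency, we work at the origin and use induction on the number of non-leaf vertices. If there is at most one, there is nothing to prove. Otherwise, choose a non-root vertex all of whose children are leaves. Call their labels $x=(x_1,\dots,x_q)$, and let $z$ denote the other variables. Let $T'$ be the tree in which this vertex becomes a leaf, labeled $u$. It suffices to write $F=G(h(x),z)$, with $G$ and $h$ analytic and with $G$ satisfying the constraints of $T'$.

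If $F$ does not depend on $x$, take $h=0$ and $G(u,z)=F(0,z)$. Otherwise, assume $F_{x_1}\not\equiv0$. On a small box where $F_{x_1}\ne0$, the constraints say that the ratios $F_{x_j}/F_{x_1}$ do not depend on $z$. Hence, for $i,j\leq q$,
\[
F_{x_i}(x,z)F_{x_j}(x,z')=F_{x_j}(x,z)F_{x_i}(x,z').
\]
By analytic continuation, this identity holds for all $(x,z,z')$ near the origin. Expanding $F=\sum_\beta f_\beta(x)z^\beta$, we get $df_\beta\wedge df_{\beta'}=0$ for all $\beta,\beta'$.

Choose a non-constant $f_\beta$. By unique factorization, $f_\beta-f_\beta(0)=\pm h^d$ for some $d\geq1$ and some $h$ as in Lemma \ref{primitive}. Then $df_{\beta'}\wedge dh=0$ for every $\beta'$. The lemma gives $F=G(h(x),z)$ for a real formal series $G$. Choose a line through the origin on which $h\not\equiv0$, and parametrize it analytically by $c(t)$ so that $h(c(t))=\pm t^l$. The series $G(\pm t^l,z)=F(c(t),z)$ converges, and hence so does $G$.

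Finally, choose $i\leq q$ with $h_{x_i}\not\equiv0$. Consider a constraint of $T'$ for $G$, written as the difference of its two sides, and substitute $u=h(x)$. If the triple does not contain $u$, the result is a constraint of $T$ for $F$. If it does, multiplying by $h_{x_i}$ gives the constraint of $T$ with $x_i$ in place of $u$. In both cases the result is zero. Substitution of the non-constant germ $h$ is injective on germs in $(u,z)$, so $G$ satisfies the constraints of $T'$.
\end{proof}

\subsection{Two examples}

\begin{proof}[Proof of Proposition \ref{obstruction}]
Suppose that $F=xy+yz+zx$ equals $g(f(x,y),h(x,z))$ on a box. Shrink the box so that $x$, $F_y=x+z$ and $F_z=x+y$ do not vanish. Then $f_y$ and $h_z$ do not vanish, and the chain rule gives
\[
\frac{y+z}{(x+y)(x+z)}=\frac{F_x}{F_yF_z}=\frac{f_x/f_y}{x+y}+\frac{h_x/h_z}{x+z}.
\]
The operator $\partial_y\partial_z$ annihilates the right side but sends the left side to $-2x(x+y)^{-2}(x+z)^{-2}$. This is a contradiction.

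For the second assertion, take
\[
f=x+\eps\log(x+y),\qquad h=x-\eps\log(x+z),\qquad g(u,v)=\exp\big((u-v)/\eps\big)-u^2 .
\]
Then $g(f,h)=(x+y)(x+z)-(x+\eps\log(x+y))^2$, which tends to $F$ as $\eps\to0$.
\end{proof}

\begin{example}\label{signs}
Consider the network that computes $ax_1+bx_2$, where $a+ib=(s^2+it^2)^3$ and $s,t$ are adjustable real constants. The pairs $(a,b)$ that occur fill three closed quadrants. They are Zariski dense, so every linear form is a solution.

Fix a point $p$ at which $\Psi$ restricts to a non-zero polynomial in $(a,b)$. Given finitely many non-zero polynomials in $(a,b)$, take $N$ large and then $\eps>0$ small. At the four points $(\pm\eps,\pm\eps^N)$, each polynomial has the sign of one dominant term. So it vanishes at none of the four points, and if it is positive at three of them, it is positive at the fourth. Exactly three of these points give computable functions. Hence no single system of strict inequalities can replace $\Sigma$ for this network.
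\end{example}

\end{document}
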